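# SHARP LOWER BOUNDS FOR A SELF ADAPTIVE SPLIT BILEVEL METHOD WITH AN UNKNOWN DEMICONTRACTIVE CONSTANT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The method of Akutsah et al. for split bilevel variational inequalities does not use the norm of the linear operator, but it requires the mapping in the split constraint to be directed. We determine what their iteration must lose when this mapping is $\delta$-demicontractive and one knows only that $1/\kappa\le(1-\delta)/2\le1$. We consider the minimum norm problem with a trivial lower-level variational inequality, and we allow every deterministic choice of stepsizes and truncated inertial terms. Performance is the worst case of the smallest squared residual in $N$ iterations, as $N\to\infty$. Relative to the bound for known $\delta$, the least possible loss for large $\kappa$ has exact order $\ln\kappa/\ln\ln\kappa$ with the anchoring parameters used by Akutsah et al. It has exact order $\sqrt{\ln\kappa}$ with the best prescribed nonincreasing anchoring parameters, and $\ln\ln\kappa/\ln\ln\ln\kappa$ when these parameters are chosen adaptively in $[0,1]$. The first two lower bounds hold in $\mathbb R^3$, and the third holds in $\ell^2$.

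*Key words and phrases:* Split bilevel variational inequality; Demicontractive mapping; Self adaptive stepsize; Lower bound.

*Mathematics Subject Classification.* 47H09, 47J25, 65K15, 90C60.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, $C\subset H_1$ a nonempty closed convex set and $A:H_1\to H_2$ a bounded linear operator. Given $F_1,F_2:H_1\to H_1$ and $T:H_2\to H_2$, the Split Bilevel Variational Inequality Problem (SBVIP) asks for

$$p\in\Gamma:=\{x\in VI(F_1,C):Ax\in F(T)\}\quad\text{with}\quad\langle F_2p,x-p\rangle\ge0\ \ \forall x\in\Gamma. \tag{1.1}$$

Here $VI(F_1,C)$ is the solution set of the variational inequality for $F_1$ on $C$, and $F(T)$ is the fixed point set of $T$.

Minh, Van and Anh [8] treated (1.1) for $\delta$-demicontractive $T$, with a stepsize that depends on both $\|A\|$ and $\delta$. Akutsah et al. [1] argued that a method should depend neither on operator norms nor on operator coefficients, and proposed an inertial projection and contraction method that uses neither.

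Suppose that $F_1=0$, $C=H_1$ and $F_2=I$. Then $p$ is the minimum norm point of $\Gamma=A^{-1}F(T)$, and their Algorithm 3.2 becomes

$$\begin{cases}w_n=x_n+\theta_n(S_nx_n-S_nx_{n-1}),\\ y_n=w_n+\gamma_nA^*(T-I)Aw_n,\\ x_{n+1}=(1-\beta_n)y_n.\end{cases}\tag{1.2}$$

The mappings $S_n$ are nonexpansive, and $\theta_n$ is truncated so that $\|w_n-x_n\|\le\epsilon_n$ for given numbers $\epsilon_n$. We call the $\beta_n$ *anchoring parameters*. The experiments in [1] use $F_2=I$ and $\beta_n=1/(13n+5)$.

**Remark 1.1.** In [1], $\|A\|$ is removed by a residual quotient of the type used by López et al. [7]. The coefficient $\delta$ is removed by assuming that $T$ is directed, which means $\delta=-1$. Norm-free methods for demicontractive mappings are known [4, 6], but the usual stepsize contains the factor $1-\delta$. Sulaver [12] gives sharp conditions for convergence with vanishing stepsizes, but convergence alone does not measure the cost of not knowing $\delta$.

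Put $c=(1-\delta)/2$, $R=\|p\|$ and $\rho_n=\|(T-I)Aw_n\|$. If $c$ is known, then (1.2), started at the origin, attains

$$\min_{n\le N}\rho_n^2\le P\,\frac{\|A\|^2R^2}{c^2N}\tag{1.3}$$

with $P=4$; see Remark 2.1. Now suppose that we know only $c\in[1/\kappa,1]$. The *price* of a rule for choosing the parameters is the best constant $P$ in (1.3) as $N\to\infty$. Definition 2.2 makes this precise. Throughout,

$$L=\ln\kappa\ge16,\qquad \Phi(b)=b+\frac{L}{b+\ln L}.$$

**Theorem 1.1.** *Up to absolute constant factors, the least price of a deterministic rule for (1.2) is*

(a) *$\Phi(b)$, if $\beta_n=b/(n+5b)$ with $b\ge1/13$; in particular, it is $L/\ln L$ for $\beta_n=1/(13n+5)$;*

(b) *$\sqrt L$, if $\{\beta_n\}$ may be any prescribed nonincreasing sequence;*

(c) *$\ln L/\ln\ln L$, if $\beta_n\in[0,1]$ may be chosen adaptively.*

*The lower bounds hold with $A=I$ and Lipschitz continuous $T$, in $\mathbb R^3$ for* (a) *and* (b), *and in $\ell^2$ for* (c).

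Thus no deterministic choice of parameters carries the guarantee for directed mappings over to an unknown demicontractive constant with a factor independent of $\kappa$. This remains true when restarts ($\beta_n=1$) are allowed.

**Remark 1.2.** The closest results known to us concern convex minimization when the distance to a minimizer is known only up to a factor $\kappa$. In the squared scale of (1.3), the method of Mishchenko and Defazio [9] loses a logarithmic factor. The restarted bisection of Carmon and Hinder [2] loses a doubly logarithmic factor.

Our notion of price is adapted from [3], whose lower bounds use stochastic noise. The deterministic lower bound in [9] restricts the growth of the iterates and applies only for $N=O(\ln\kappa)$; see [3, Section 1.2]. Our bounds need no noise and no growth restriction, and they persist as $N\to\infty$. However, our examples need not come from convex functions, so we claim no lower bound for convex minimization.

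We borrow distance certificates and bisection from [2, 5], dual averaging from [11], and answers in new orthogonal directions from [10].

Section 2 contains definitions and two lemmas. Section 3 presents two rules, and Section 4 bounds their prices. Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2. PRELIMINARIES

**Definition 2.1.** For $0<c\le1$, let $\mathcal D(c)$ consist of the mappings $T$ such that $F(T)\neq\emptyset$, $I-T$ is demiclosed at zero, and

$$\langle x-Tx,x-q\rangle\ge c\|x-Tx\|^2\qquad\forall x\in H_2,\ q\in F(T).\tag{2.1}$$

Inequality (2.1) is $\delta$-demicontractivity with $\delta=1-2c$. The set $F(T)$ is the intersection over $x$ of the sets of points $q$ satisfying (2.1), so it is closed and convex.

**Definition 2.2.** Fix numbers $\epsilon_n\ge0$ and put $x_1=0$. At iteration $n$, a *rule* chooses $w_n$ with $\|w_n-x_n\|\le\epsilon_n$ and receives $TAw_n$. It then chooses $\gamma_n\in\mathbb R$ and $\beta_n\in[0,1]$ and forms $x_{n+1}$ by (1.2). Each choice may be any deterministic function of $A$, $\kappa$, the horizon $N$ and all values received so far. We call $\{\beta_n\}$ *prescribed* if it depends only on $\kappa$.

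The *price* of the rule is $P=\limsup_{N\to\infty}P_N$, where

$$P_N=\sup\frac{Nc^2}{\|A\|^2R^2}\min_{n\le N}\rho_n^2.$$

The supremum runs over all spaces $H_1,H_2$, all $A\ne0$, all $c\in[1/\kappa,1]$ and all $T\in\mathcal D(c)$ with $\Gamma\ne\emptyset$ and $R>0$.

A fixed nonzero starting point can be absorbed into $w_1$. We write $\xi=\sum_{n\le N}\epsilon_n$.

**Lemma 2.1.** *Let $w_n=x_n$ and $\rho_n>0$. Then $g_n=A^*(T-I)Ax_n\neq0$. Put*

$$u_n=\frac{g_n}{\|g_n\|},\quad s_n=\frac{\rho_n^2}{\|g_n\|},\quad h_n=\gamma_n\|g_n\|,\quad E_n=\|x_n-p\|^2-R^2.$$

*Then $s_n\ge\rho_n/\|A\|$ and, if $h_n\ge0$,*

$$\langle u_n,p-x_n\rangle\ge cs_n,\qquad E_{n+1}\le(1-\beta_n)(E_n+h_n^2-2cs_nh_n).\tag{2.2}$$

*Proof.* By (2.1), $\langle g_n,p-x_n\rangle\ge c\rho_n^2$. Also $\|g_n\|\le\|A\|\rho_n$. For the last inequality, expand $\|y_n-p\|^2$ and use $\|x_{n+1}-p\|^2\le(1-\beta_n)\|y_n-p\|^2+\beta_nR^2$. ∎

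**Remark 2.1.** If $c$ is known, take $h_n=cs_n$ and $\beta_n=1/(13n+5)$. Since $E_1=0$ and $\sum_{N/2\le n\le N}\beta_n\le1/2$, (2.2) gives $-R^2\le E_{N+1}\le-\frac N4c^2\min_{n\le N}s_n^2$. This proves (1.3) with $P=4$.

The next lemma turns a finite list of answers into an admissible problem.

**Lemma 2.2.** *Let $A=I$ and $\sigma>0$. Suppose that a rule receives the answers $w_n+\sigma u_n$ for $n\le N$, where $\|u_n\|\ge1$ and equal points receive equal answers. Suppose that $p\ne0$ and $r\in[\sigma/\kappa,\sigma]$ satisfy*

$$\langle u_n,p-w_n\rangle\ge r\|u_n\|^2\qquad(n\le N).$$

*Then the answers are values of a Lipschitz mapping $T\in\mathcal D(r/\sigma)$ with $F(T)=\{p\}$, and $P_N\ge Nr^2/\|p\|^2$.*

*Proof.* Each of the affine mappings

$$U_0(x)=\frac{p-x}{r},\qquad U_n(x)=\frac{\langle u_n,p-x\rangle}{\langle u_n,p-w_n\rangle}u_n$$

satisfies $\langle U(x),p-x\rangle\ge r\|U(x)\|^2$. Convex combinations preserve this inequality.

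Around the distinct points $w_n$, choose disjoint closed balls on which $\langle u_n,p-x\rangle\ge r/2$. On each ball put $U=\chi_nU_n+(1-\chi_n)U_0$, where $\chi_n$ is Lipschitz, takes values in $[0,1]$, is supported in that ball, and equals $1$ at $w_n$. Elsewhere put $U=U_0$.

On the balls, $\langle U(x),p-x\rangle$ is bounded away from zero, and hence so is $\|U(x)\|$. Therefore $U(x_j)\to0$ forces $x_j\to p$. The mapping $T=I+\sigma U$ has the stated properties. The deterministic rule produces the same run on $T$, with $\rho_n\ge\sigma$ for all $n\le N$. ∎

## 3. PROPOSED ALGORITHMS

Both algorithms take $w_n=x_n$ and specify the step length $h_n$. They run in epochs labelled $k=1,2,4,\dots$. In each epoch, $m$ denotes the least $s_n$ observed before that epoch. We may assume that no $\rho_n$ vanishes, since (1.3) is trivial from that point on.

**Algorithm 3.1** (prescribed anchoring).

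**Initialization:** Let $b\ge1/13$, $\beta_n=b/(n+5b)$, $D=0$ and

$$\Lambda=2^{17},\qquad Q=4\lceil200\,\Phi(b)\rceil,\qquad M=\exp(b/48)\sqrt{Q/b}.$$

Take $h_n=0$ for $n<Q$. Epoch $k$ occupies the indices $Qk\le n<2Qk$.

**Step 1.** Replace $D$ by $\max\{D,\ m\sqrt k/(2\Lambda\kappa)\}$.

**Step 2** (probe). Put $\Delta=MD$ and make $k$ iterations with $h_n=\Delta/\sqrt k$. The probe *succeeds* if the resulting iterate has norm at least $16\Delta$. In that case set $D=\Delta$ and repeat Step 2, making at most $Q/2$ probes in the epoch.

**Step 3** (sweep). If a probe failed, put $\bar\beta=b/(3Qk)$ and $\Delta_i=\Delta(1-\bar\beta/2)^{i/2}$. Make $Qk/2$ iterations with step lengths $\Delta_i\sqrt{\bar\beta/2}$, $i=0,1,\dots$.

All remaining iterations of the epoch have $h_n=0$.

The second algorithm consists of *passes*. A pass starts at the origin and has a local time $t=0,1,\dots$. Its iterates are $\eta_tZ_t$, where $Z_0=0$, $Z_{t+1}=Z_t+u_t$, and $\eta_t>0$ is nonincreasing. This is (1.2) with step length $\eta_t$ and anchoring parameter $1-\eta_{t+1}/\eta_t$. The last step of a pass uses the anchoring parameter $1$.

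A *test at $\eta$* is a pass of $32k$ steps with $\eta_t=\eta$. It *succeeds* if $\|Z_{32k}\|\ge8\sqrt k$.

**Algorithm 3.2** (adaptive anchoring).

**Initialization:** Make one iteration with $\beta_1=1$, and put

$$\Lambda=1,\qquad B=4+\lceil(\ln L)^{1/3}\rceil,\qquad J=2049B^2+2\Big\lceil\frac{\ln(2L)}{\ln(B/2)}\Big\rceil.$$

Start each epoch with $\bar z=0$ and $\mathcal J=[\ln(m/(2\kappa)),\ln m]$.

**Step 1.** Write $\mathcal J=[\ell,\ell+W]$. If $k<9B^2$ or $W<B\ln(96B)$, go to Step 4. Otherwise put $\eta^{(j)}=\exp(\ell+W(1-j/B))$ for $0\le j\le B$.

**Step 2.** Make a pass that starts at level $0$ and uses $\eta_t=\eta^{(j)}$ at level $j$. After each step, stop if $\|Z_{t+1}\|\ge8\sqrt k$. Otherwise, move to the next level if the sum of $1-\langle u_t,\bar z\rangle$ over the current level has reached $k/B$. Stop also on reaching level $B$. Let $j$ be the final level.

**Step 3.** If $j\le2$, put $\mathcal J=[\ln\eta^{(2)},\ln\eta^{(0)}]$. If $j>2$, test at $\eta^{(j-2)}$.

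- On failure, put $\mathcal J=[\ln\eta^{(j)},\ln\eta^{(j-2)}]$.
- On success, add $\frac{\sqrt k}{32B}\,Y/\|Y\|$ to $\bar z$, where $Y$ is the sum of the $u_t$ at level $j-1$ of Step 2.

Return to Step 1.

**Step 4.** While $\mathcal J$ is longer than $\ln2$, test at the exponential of its midpoint. Keep the upper half on success and the lower half on failure. End the epoch with a test at the exponential of the left endpoint.

If $k\ge9B^2$, the epoch is ended at the origin after at most $32Jk$ iterations. It is also ended if $Y=0$ in Step 3.

**Remark 3.1.** Neither algorithm uses $\|A\|$, $c$, $R$ or $N$. They control the smallest residual, and we do not assert that their iterates converge. Once a tolerance is reached, one can continue with a convergent method for the directed mapping $I+(T-I)/\kappa$.

## 4. CONVERGENCE RATE ANALYSIS

In epoch $k$, put $r=\Lambda R/\sqrt k$ and consider the statement

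$$cs_n>r\quad\text{for every }n\text{ up to the end of epoch }k.\tag{$H_k$}$$

For each algorithm we prove by induction that every $(H_k)$ is false.

**Lemma 4.1.** *If $k=1$ or $(H_{k/2})$ is false, then $r\ge m/(2\kappa)$. If $(H_k)$ holds, then $r<m$.*

*Proof.* For $k=1$, (2.2) gives $cm\le cs_1\le R\le r$. For $k>1$, failure of $(H_{k/2})$ gives $cm\le\sqrt2\,r$. Under $(H_k)$ we have $cm>r$. Now use $1/\kappa\le c\le1$. ∎

We shall also use

$$\Phi(b)\ge2\sqrt L-\ln L\ge\sqrt L\qquad(b\ge0).\tag{4.1}$$

**Theorem 4.2.** *Algorithm 3.1 has price at most $4\Lambda^2Q=O(\Phi(b))$.*

*Proof.* We have $Q\ge52b$, $M\ge2$ and, by (4.1), $Q\ge\sqrt L$. Since $\ln b\le b$,

$$\ln M\ge\frac b{48}+\frac{\ln(Q/b)}{96}\ge\frac{b+\ln L}{192}.$$

As $Q\ge800L/(b+\ln L)$, it follows that $M^{Q/2}\ge2\kappa$. In epoch $k$ we have $\bar\beta\le\beta_n\le3\bar\beta$.

Define $V_1=0$ and $V_{n+1}=(1-\beta_n)(V_n+h_n^2)$. By (2.2),

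$$\|x_n\|^2-2R\|x_n\|\le E_n\le V_n.\tag{4.2}$$

If $(H_k)$ holds, the indices $j,\dots,n-1$ lie in epoch $k$, and $\sum_{i=j}^{n-1}\beta_i\le1/2$, then (2.2) gives the stronger estimate

$$E_n\le V_n-r\sum_{i=j}^{n-1}h_i.\tag{4.3}$$

*Bound on $V_n$.* A probe or sweep contributes at most $\Delta^2$ to $\sum h_n^2$. The radius $\Delta$ never decreases, and it at least doubles between probes of one epoch. So every epoch so far has contributed at most $3\Delta^2$, where $\Delta$ is the current radius. Each complete epoch multiplies earlier contributions by at most $\exp(-b/3)\le\exp(-1/39)$. Hence, at the end of a probe,

$$V_n\le3\Delta^2\Big(2+\sum_{i\ge1}\exp(-i/39)\Big)\le128\Delta^2.$$

*The probes.* If a probe succeeds, (4.2) gives $R\ge\|x_n\|/4\ge\Delta$. Together with Lemma 4.1 and the induction hypothesis, this shows that $D\le R$ up to the end of epoch $k$.

Assume $(H_k)$. After Step 1, Lemma 4.1 gives $R<2\kappa D$, so one of the $Q/2$ probes fails. For that probe, (4.2) and (4.3) give

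$$-32R\Delta\le128\Delta^2-\Lambda R\Delta.$$

Thus $\Delta/M\le R\le\Delta$.

*The sweep.* Since $(1-\bar\beta)(128+\bar\beta/2)\le128(1-\bar\beta/2)$, we have $V_n\le128\Delta_i^2$ after $i$ steps of the sweep. Also

$$\Delta_{Qk/4}\le\Delta\exp(-b/48)\le R\sqrt{Q/b}.$$

Let $\Delta_*$ be the first $\Delta_i$ that is at most $R\sqrt{Q/b}$. Then $\Delta_*\ge R$.

Consider the next $\tau=\lfloor Qk/(52b)\rfloor$ steps. Since $Qk/(104b)\le\tau\le Qk/4$, they belong to the sweep. Their anchoring parameters sum to at most $1/52$, and their radii are at least $\Delta_*/2$. Over these steps,

$$r\sum h_n\ge\frac{\Lambda R}{\sqrt k}\cdot\frac{Qk}{104b}\cdot\frac{\Delta_*}2\sqrt{\frac b{6Qk}}\ge\frac{\Lambda}{512}\Delta_*^2=256\Delta_*^2.$$

Now (4.3) gives $E_n\le-128\Delta_*^2<-R^2$, which is impossible. So $(H_k)$ is false.

For $N\ge2Q$, choose $k$ with $2Qk\le N<4Qk$. Lemma 2.1 gives $P_N\le\Lambda^2N/k\le4\Lambda^2Q$. ∎

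**Remark 4.1.** This proof uses the iteration only through (2.2). It therefore also covers the general last step $x_{n+1}=\alpha_ny_n+(1-\alpha_n)v_n-\beta_nv_n$ of [1] with $F_2=I$, provided that $0\le\alpha_n\le4/5$ and $\|v_n-p\|\le\|y_n-p\|$ for every $n$.

**Theorem 4.3.** *Algorithm 3.2 has price at most $128J=O(\ln L/\ln\ln L)$.*

*Proof.* Assume $(H_k)$ and put $z=p/r$, so that $\|z\|=\sqrt k$. In every pass, (2.2) gives

$$\langle u_t,z\rangle>1+\frac{\eta_t}{2r}\big(\|Z_{t+1}\|^2-\|Z_t\|^2-1\big).\tag{4.4}$$

For a test with final sum $Z$, summation yields $\sqrt k\,\|Z\|>32k+\frac{\eta}{2r}(\|Z\|^2-32k)$. Hence

$$\text{success implies }r>2\eta,\qquad\text{failure implies }r<2\eta/3.\tag{4.5}$$

We show that $\ln r\in\mathcal J$ and $\|z-\bar z\|\le\sqrt k$ throughout the epoch. Both hold initially, by Lemma 4.1. The second implies $\|\bar z\|\le2\sqrt k$.

*Step 2.* Each level contributes at most $k/B+1+2\sqrt k\le2k/B$ to $t-\langle Z_t,\bar z\rangle$. So $t\le2k+16k$ as long as the pass continues, and its length $\tau$ is at most $32k$.

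We claim that $r\ge\eta^{(j)}$ at the final level $j$. This is clear for $j=B$. Otherwise $\|Z_\tau\|\ge8\sqrt k$, and $\|Z_\tau\|$ is the largest of the $\|Z_t\|$. Multiply (4.4) by the nondecreasing weights $r/\eta_t$ and sum by parts:

$$\frac{\|Z_\tau\|^2}4\le\frac{\|Z_\tau\|^2-\tau}2\le r\Big\langle\sum_{t<\tau}\frac{u_t}{\eta_t},z\Big\rangle\le\frac{2r\sqrt k\,\|Z_\tau\|}{\eta^{(j)}}.$$

This proves the claim.

*Step 3.* By the claim and (4.5), a change of $\mathcal J$ retains $\ln r$. It multiplies $W$ by $2/B$. Initially $W\le2L$, so this happens at most $\lceil\ln(2L)/\ln(B/2)\rceil$ times.

If instead the test succeeds, then $\eta^{(j-1)}/r\le\exp(-W/B)\le1/(96B)$. Summing (4.4) over level $j-1$ gives

$$\langle Y,z-\bar z\rangle\ge\frac kB-\frac{\eta^{(j-1)}}{2r}(64k+32k)\ge\frac k{2B}.$$

Since $0<\|Y\|\le16\sqrt k$, the update lowers $\|z-\bar z\|^2$ by at least $k/(1024B^2)$. This happens at most $1024B^2$ times.

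*Step 4.* By (4.5), bisection retains $\ln r$. If $k\ge9B^2$, this step takes at most $B^2$ tests. The epoch then needs at most $J$ passes and is not cut short. The last test has $\eta\le r\le2\eta$, which contradicts (4.5). So $(H_k)$ is false.

Epoch $k$ ends by iteration $64Jk+C_\kappa$, where $C_\kappa$ depends only on $\kappa$. Taking the largest $k$ for which this number is at most $N$ gives $P_N\le N/k\le128J+o(1)$. ∎

## 5. WORST-CASE EXAMPLES

Throughout this section $A=I$, and the rule receives answers $w_n+\sigma u_n$. Thus $y_n=w_n+h_nu_n$ with $h_n=\sigma\gamma_n\in\mathbb R$. Fix a unit vector $\mathbf e$ and the double cone

$$\mathcal C=\{x:|\langle x,\mathbf e\rangle|\ge\|x\|/2\}.$$

In $\mathbb R^3$, write $x=x'+x^{(3)}\mathbf e$ with $x'\perp\mathbf e$, and fix a unit vector $\nu(x)$ orthogonal to both $x$ and $\mathbf e$.

Two of our examples reveal the scale of the solution only inside $\mathcal C$. The following lemma shows that reaching $\mathcal C$ at a much larger scale takes many iterations.

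**Lemma 5.1.** *Let $k\in\mathbb N$ and $\phi=1/(8\sqrt k)$. Suppose that all answers satisfy*

$$\|u_n\|\ge1,\qquad|\langle u_n,\mathbf e\rangle|\le\phi,\qquad|\langle u_n,w_n\rangle|\le\phi\|w_n\|.$$

*If $j\le n\le\min\{j+k,N\}$ and $w_n\in\mathcal C$, then $\|w_n\|\le4\|w_j\|+5\xi$. For $j=1$, this gives $\|w_n\|\le9\xi$.*

*Proof.* Put $\pi_i=\prod_{l=i}^{n-1}(1-\beta_l)$ and $V=\sum_{i=j}^{n-1}\pi_i^2h_i^2$. Young's inequality gives

$$\|y_i\|^2\ge(1-2\phi^2)\|w_i\|^2+h_i^2/2.$$

The function $t\mapsto(1-\beta_i)\sqrt{(1-2\phi^2)t^2+h_i^2/2}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. So the inertial terms cause a total loss of at most $\xi$ when this estimate is iterated. Since $(1-2\phi^2)^k\ge1/2$, we obtain $\|w_n\|\ge\sqrt V/2-\xi$. By the Cauchy–Schwarz inequality,

$$\tfrac12\|w_n\|\le|\langle w_n,\mathbf e\rangle|\le\|w_j\|+\phi\sqrt{kV}+\xi\le\|w_j\|+\tfrac14\|w_n\|+\tfrac54\xi.$$

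The last assertion follows from $\|w_1\|\le\xi$. ∎

With weak anchoring, a rule cannot overshoot the solution by much, because it would have no time to return.

**Theorem 5.2.** *Let $\{\beta_n\}$ be prescribed, with $b=\limsup n\beta_n<\infty$. Then, already in $\mathbb R^3$,*

$$P\ge\frac{L}{1536(b+\ln L)}.$$

*Proof.* Put $q=\max\{1,\lfloor L/(3(b+\ln L))\rfloor\}$. Take any $k$ so large that $1-\beta_n\ge(n/(n+1))^{b+1}$ for $n\ge k$. Set

$$N=qk,\qquad\phi=\frac1{8\sqrt k},\qquad\underline R=18\xi+1,\qquad\sigma=\frac{\phi\kappa\underline R}2.$$

*The examples.* For $x\notin\mathcal C$, choose a unit vector $U_\infty(x)\perp x$ with $\langle U_\infty(x),\mathbf e\rangle=\phi$. This is possible because the projection of $\mathbf e$ onto the plane $x^\perp$ has norm at least $\sqrt3/2$. For $x\in\mathcal C$, put

$$U_\infty(x)=\phi\mathbf e+\sqrt{1-\phi^2}\,\nu(x).$$

For $R\in[\underline R,\kappa\underline R]$, let $p=R\mathbf e$ and $\mathcal B_R=\{x:\|x-p\|<\phi R\}$. Put $U_R(x)=U_\infty(x)$ if $x\notin\mathcal C$ or $\|x\|\le R/2$. Such points lie outside $\mathcal B_R$. At every other point outside $\mathcal B_R$, choose a unit vector $U_R(x)$ with $\langle U_R(x),p-x\rangle=\phi R$. Then

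$$\tfrac12\phi R\le\langle U_R(x),p-x\rangle\le\tfrac32\phi R\qquad(x\notin\mathcal B_R).\tag{5.1}$$

By *run $R$* we mean the run with answers $u_n=U_R(w_n)$. If some run $R$ avoids $\mathcal B_R$ for $n\le N$, Lemma 2.2 with $r=\phi R/2$ gives $P_N\ge q/256$. This suffices, since $q\ge L/(6(b+\ln L))$. Suppose, to the contrary, that every run enters its ball by time $N$.

*The reference run.* In the run with answers $U_\infty(w_n)$, put

$$R_j=\max\big(\{\underline R\}\cup\{2\|w_i\|:i\le j,\ w_i\in\mathcal C\}\big).$$

If $R\ge R_j$, run $R$ agrees with the reference run and avoids $\mathcal B_R$ up to index $j$. Therefore $R_N>\kappa\underline R$. Lemma 5.1 gives $R_k=\underline R$, so $q\ge2$.

*Limit on overshoot.* Let $j=ik$ with $1\le i<q$, and suppose that $R:=R_j\le\kappa\underline R$. In run $R$, put $t_n=\|w_n-p\|+R$. For every real $h_n$, (5.1) gives

$$\|y_n-p\|^2\ge\|w_n-p\|^2-\tfrac94\phi^2R^2.$$

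While $t_n\ge2R$, this implies $\|y_n-p\|\ge\|w_n-p\|-\frac94\phi^2R$, and hence

$$t_{n+1}\ge(1-\beta_n)t_n-\tfrac94\phi^2R-\epsilon_{n+1}.$$

Some $n\in[j,N]$ has $t_n<2R$. Iterating up to the first such index gives

$$(i/q)^{b+1}t_j\le2R+\tfrac94N\phi^2R+\xi\le(q+3)R.$$

Now $\|w_j\|\le t_j$, and $w_j$ also belongs to the reference run. Applying Lemma 5.1 to that run, we obtain

$$R_{j+k}\le\max\{R_j,\ 8\|w_j\|+10\xi\}\le9(q+3)(q/i)^{b+1}R_j.$$

Multiply these estimates until $R_{ik}$ first exceeds $\kappa\underline R$. Since $q^q/q!\le\exp(q)$, $q\le L$ and $L\ge16$, we reach the contradiction

$$L<q\big(b+1+\ln(9q+27)\big)\le3q(b+\ln L)\le L.\qquad∎$$

Strong anchoring has a different cost: it can keep the iterates away from the solution even when $T$ is directed.

**Theorem 5.3.** *Let $\{\beta_n\}$ be prescribed and nonincreasing. Then $P_N\ge N\beta_N/64$, already for directed mappings on $\mathbb R^3$.*

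*Proof.* Assume $\beta_N>0$ and put

$$\phi=\sqrt{\beta_N}/8,\quad R=16\xi+1,\quad p=R\mathbf e,\quad\sigma=r=\phi R,\quad a=R/4.$$

If $\|w'\|\ge r$, answer $w$ with a unit vector $u\perp\mathbf e$, depending only on $w$, such that $\langle u,w\rangle=-r$. Otherwise take $u=2\phi\mathbf e+\sqrt{1-4\phi^2}\,\nu(w)$.

Let $\Psi(x)=x^{(3)}-\sqrt{\|x'\|^2+a^2}$. We claim that every point $y=w+hu$ satisfies

$$y^{(3)}-\sqrt{\|y'\|^2+a^2+8r^2}\le\Psi(w).\tag{5.2}$$

In the first case, $y^{(3)}=w^{(3)}$ and $\|y'\|^2\ge\|w'\|^2-r^2$. In the second case, $y^{(3)}=w^{(3)}+2\phi h$. With $\mu=\sqrt{\|w'\|^2+a^2}\le R$, we then have

$$(\mu+2\phi h)^2\le\mu^2+8\phi^2\mu^2+(\tfrac12+4\phi^2)h^2\le\mu^2+8r^2+(1-4\phi^2)h^2.$$

The right side equals $\|y'\|^2+a^2+8r^2$. This proves (5.2).

Since $8r^2=2\beta_Na^2$ and $(1-\beta_n)^2(1+2\beta_N)\le1$ for $n\le N$, (5.2) implies $\Psi(x_{n+1})\le(1-\beta_n)\Psi(w_n)$. The function $\Psi$ is $2$-Lipschitz and $\Psi(0)<0$, so $\Psi(w_n)\le2\xi$ for $n\le N$.

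In the second case, therefore, $w_n^{(3)}\le r+a+2\xi\le R/2$. Hence $\langle u_n,p-w_n\rangle\ge r$ in both cases, and Lemma 2.2 gives $P_N\ge N\phi^2$. ∎

The last example places no restriction on the anchoring.

**Theorem 5.4.** *Let $q\in\mathbb N$ satisfy $(q^2+2)^q\ln16\le L$. Then every rule has price at least $2^{-13}q$, already in $\ell^2$.*

*Proof.* Let $k$ be any multiple of $q$, and put

$$N=qk,\quad\phi=\frac1{8\sqrt k},\quad\underline R=18\xi+1,\quad\sigma=\frac{\phi\kappa\underline R}8,\quad G=q^2+2.$$

Write $\lambda(w)=\log_{16}(\|w\|/\underline R)$, with $\lambda(0)=-\infty$, and $\hat w=w/\|w\|$.

*The answers.* We maintain a floor $a$, a threshold $t$, a width $\omega$ and a counter. Initially $a=0$, $\omega=G^{q-1}$, $t=G^q-\omega$, and the counter is zero.

A repeated point receives its earlier answer. At a new point $w=w_n$, choose a unit vector $f_n$ orthogonal to $\mathbf e$, to $w$ and to all earlier $f_i$. Then answer as follows.

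1. If $w\notin\mathcal C$, take $u_n=f_n+\phi(\mathbf e-\langle\hat w,\mathbf e\rangle\hat w)$.
2. If $w\in\mathcal C$ and $\lambda(w)>t$, take $u_n=f_n-\phi\hat w$ and increase the counter by one. When it reaches $k/q$, reset it and replace $t$ by $t-\omega$. Call this a *lowering*.
3. If $w\in\mathcal C$ and $\lambda(w)\le t$, take $u_n=f_n+\phi\mathbf e$. If also $\lambda(w)>a$, reset the counter and replace $(a,t,\omega)$ by $(t+1,\ t+\omega-\omega/G,\ \omega/G)$. Call this a *refinement*.

All answers satisfy the hypotheses of Lemma 5.1, and $\|u_n\|^2\le2$. The floor never decreases, and the ceiling $t+\omega$ never increases.

*Counting the changes.* The first refinement occurs at a point of norm greater than $9\xi$, so its index exceeds $k$. If successive refinements occur at indices $j<n$, then $\|w_n\|>16\|w_j\|>4\|w_j\|+5\xi$. Lemma 5.1 gives $n>j+k$. Thus there are at most $q-1$ refinements, and $\omega\ge1$ throughout.

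There are at most $q^2$ lowerings. Initially, and after each refinement, $t-a\ge(G-1)\omega-1\ge q^2\omega$. Hence $0\le a\le t$ throughout.

*The solution.* Using the final values, put $R=16^{t+\omega}\underline R/4$. Then $\underline R\le R\le\kappa\underline R$. Points of type 3 have $\lambda(w)\le a\le t+\omega-1$, so they satisfy $\|w\|\le R/4$.

The resets of the counter divide the new points of type 2 into batches. A lowering makes the old threshold the new ceiling. So all points in a batch that ended with a lowering satisfy $\|w\|\ge4R$. There are at most $q$ other batches, each with fewer than $k/q$ points. Let $\mathcal I$ be the set of their indices, and put

$$p=R\Big(\mathbf e+2\phi\sum_{i\in\mathcal I}f_i\Big).$$

Since $|\mathcal I|\le k$, we have $\|p\|^2\le2R^2$. For the three types, $\langle u_n,p-w_n\rangle$ is respectively at least

$$\phi R-\tfrac12\phi\|p\|,\qquad\langle f_n,p\rangle+\phi\|w_n\|-\phi\|p\|,\qquad\phi(R-\|w_n\|).$$

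For type 2, either $\langle f_n,p\rangle=2\phi R$ or $\|w_n\|\ge4R$. Each of the three expressions is therefore at least $\phi R/4$. Lemma 2.2 with $r=\phi R/8$ gives $P_N\ge N\phi^2/128=2^{-13}q$. ∎

*Proof of Theorem 1.1.* Let $\{\beta_n\}$ be prescribed and nonincreasing, and put $b=\limsup n\beta_n$. If $b=\infty$, Theorem 5.3 gives $P=\infty$. Otherwise Theorems 5.2 and 5.3 give

$$P\ge\Phi(b)/1600.$$

Together with Theorem 4.2, this proves (a). Part (b) follows from (4.1) and $\Phi(\sqrt L)\le2\sqrt L$.

The value $q=1$ is always admissible in Theorem 5.4, and the largest admissible value is asymptotic to $\ln L/(2\ln\ln L)$. Together with Theorem 4.3, this proves (c). ∎

## 6. CONCLUSION

In iteration (1.2), a self adaptive stepsize removes the dependence on $\|A\|$ at no cost in order. Removing the dependence on the demicontractive constant has a cost that is unbounded in $\kappa$, and we found its exact order for three classes of anchoring parameters. Among prescribed nonincreasing sequences, the optimal order is attained with $\beta_n\sim\sqrt{\ln\kappa}/n$.

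The lower bounds concern deterministic rules of the form (1.2), and the Lipschitz constants of the examples may depend on $N$ and on the rule. They do not cover untruncated inertia or methods that combine several stored points. We have not optimized the absolute constants.
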